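\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\makeatletter
\renewcommand{\@Opargbegintheorem}[4]{#4\trivlist\item[\hskip\labelsep{#3#2\@thmcounterend}]}
\makeatother

\begin{document}
\title{Asymptotic optimality of spectral anonymization: per-record information versus covariance efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymptotic optimality of spectral anonymization}
\institute{}
\maketitle

\begin{abstract}
Spectral anonymization (SA) perturbs $n$ records of $p$ variables in the basis of their principal components. Perkonoja and Virta showed that it halves the efficiency of covariance estimation, and recommended its orthogonal variant, $\cO$-SA, on the basis of simulations. We determine how much privacy this loss buys. Privacy is measured by an average-case criterion, the mutual information between one record and the release given a fraction $\beta<1$ of the other records, and we assume $\log n\ll p\ll n/\log n$. We prove that every anonymizer with covariance efficiency $\theta\in(0,1)$ on well-conditioned normal populations leaks at least $(1-o(1))\theta p^2/\{4n(1-\beta\theta)\}$ nats on one of them. Unmodified $\cO$-SA attains this bound at $\theta=1/2$ for all normal populations, and changing the number of released rows attains it at every other $\theta$. Permutation SA attains it at $\theta=1/2$ after vanishing noise is added. For polynomially bounded covariance and precision matrices, $\cO$-SA with polynomially small noise remains optimal over log-concave populations and independent component populations of bounded kurtosis, discrete ones included. For this version we also prove a bound that needs only a fourth moment, and show that its constant cannot be lowered in general. Finally, when $p^2/n$ has a positive finite limit, we find the limiting power of the best membership test for normal and sub-Gaussian independent component data.
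\end{abstract}

\section{Introduction}\label{sec:intro}

A data holder who chooses an anonymization method gives up statistical efficiency in return for privacy. To judge the exchange, the holder needs to know how much is lost, how much protection is gained, and whether another method would give more protection for the same loss. For the classical methods of statistical disclosure control, the second question is usually studied by simulating a particular attack, and the third is rarely answered.

We answer the last two questions for the spectral anonymization (SA) of Lasko and Vinterbo \cite{lasko}. Let $X\in\mathbb{R}^{n\times p}$ have rows $x_1,\dots,x_n$ with mean $\bar x$. Write the singular value decomposition of the centered data as $X-1_n\bar x'=UDV'$, with decreasing singular values and with $V$ chosen as a measurable function of the sample covariance matrix. SA releases
\begin{align}\label{eq:sa}
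Y=\sqrt{m/n}\;U_0DV'+1_m\bar x',
\end{align}
where $m=n$ and the columns of $U_0$ are independent perturbations of those of $U$. The original method, $\cP$-SA, permutes each column. Perkonoja and Virta \cite{pv} introduced $\mathcal{J}$-SA, which flips signs, and $\cO$-SA, which applies Haar-distributed orthogonal matrices. In $\cO$-SA the columns of $U_0$ are thus independent and uniform on the unit sphere of $\mathbb{R}^m$, and we use this description to define it for any number $m$ of released rows. For normal data with distinct covariance eigenvalues and fixed $p$, it was proved in \cite{pv} that all three variants estimate the cross-covariances in the principal basis with 50\% efficiency. Privacy was assessed there by simulated record linkage, which favored $\cO$-SA. Comparisons with other methods, non-normal data and high dimensions were left for later work.

Our first contribution is the exact trade-off, in growing dimension, between covariance efficiency and the information released about one record. We prove a lower bound for every anonymizer and show that $\cO$-SA meets it on normal data. In this sense the recommendation of \cite{pv} is correct against all competitors. The order of the bound is familiar from differential privacy, where covariance estimation \cite{kms,narayanan,ph} and Gaussian sampling \cite{multi} have been studied up to constant or logarithmic factors. Our lower bound belongs to the same family of fingerprinting and score arguments \cite{dssuv,cwz}, and it uses the conjugate prior of Narayanan \cite{narayanan}. Sharp constants for differential privacy are known among additive noise mechanisms \cite{dsz,wbp}. The main difficulty here is the upper bound. Given the data, $\cO$-SA satisfies $p$ exact data-dependent constraints, so its law is singular and comparing neighboring data sets gives nothing. We instead count the other records as noise, in the spirit of \cite{noiseless}, and estimate the entropy of the release.

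Our second contribution removes normality. After polynomially small noise is added, and provided that the covariance matrix and its inverse are polynomially bounded, the normal population is least favorable for $\cO$-SA in a large nonparametric class. Hence $\cO$-SA is minimax over that class. Outside it, we obtain a bound that needs only a fourth moment. Information bounds for the related method of Gaussian compression were given in \cite{zlw}, for the data matrix as a whole.

Our third contribution is the limiting power of the best membership test when $p$ is of order $\sqrt n$, for normal and sub-Gaussian independent component data. Power formulas of this type are known for released means \cite{sank} and fitted Bayesian networks \cite{murakonda}. Min and Shen \cite{minshen} relate power to release size for generators of fixed dimension trained by noisy gradient descent. We are not aware of such a formula for SA, or of a proof that a classical masking method is optimal among all anonymizers with the exact constant.

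Section \ref{sec:opt} gives the lower bound and the results for normal data. Section \ref{sec:risk} treats non-normal data and membership inference, and Section \ref{sec:conclusion} discusses limitations. All proofs are in Appendix \ref{sec:proofs}.

\section{Asymptotic optimality}\label{sec:opt}

The records are i.i.d.\ from a population with mean $\mu$ and positive definite covariance matrix $\Sigma$. Both $p$ and the population may change with $n$. An \emph{anonymizer} is any randomized map from $X$ to a release $Y$, together with a symmetric estimator $\hat\Sigma=\hat\Sigma(Y)$. It may use the data in any way, but it does not know the population. For SA, $\hat\Sigma$ is the sample covariance matrix of the released rows. Sample covariances use the number of rows as divisor.

We measure utility by the risk
\[
R:=\E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_p\|_F^2 .
\]
The sample covariance matrix of the original normal data has $R=(1+o(1))p^2/n$. A risk of $(1+o(1))p^2/(\theta n)$ therefore means \emph{efficiency} $\theta$.

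We measure privacy against an intruder who knows the population, the anonymizer and a fraction $\beta$ of the records. The \emph{leak} $L_\beta$ is the average of the conditional mutual information
\[
I\big(x_i;Y\mid (x_j)_{j\in J}\big)
\]
over all sets $J$ of $\lfloor\beta n\rfloor$ indices and all $i\notin J$. This is the Kullback--Leibler divergence between the hypothesis that a target is the $i$th record and the hypothesis that it is a fresh draw from the population. By Pinsker's inequality, the average power of a membership test exceeds its level by at most $\sqrt{L_\beta/2}$. By the chain rule, $L_\beta$ also bounds the gain in logarithmic loss that the release offers for predicting some attributes of a member from the others. The quantity $L_0$ is the individual-sample information of \cite{bzv}.

The following condition is in force throughout.

\begin{assumption}\label{assu:growth}
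As $n\to\infty$, we have $p/\log n\to\infty$ and $p\log n/n\to0$. The fraction $\beta\in[0,1)$ is fixed. For SA, $n/m\to\lambda\in(0,\infty)$.
\end{assumption}

The trade-off is described by
\begin{align}\label{eq:frontier}
\ell_n(\theta):=\frac{\theta}{1-\beta\theta}\cdot\frac{p^2}{4n}.
\end{align}

\begin{theorem}\label{theo:lower}
Fix $\theta\in(0,1)$ and let $\mathcal{F}$ consist of the populations $\cN_p(0,\Sigma)$ with $I_p/2\preceq\Sigma\preceq2I_p$. Under Assumption \ref{assu:growth}, every anonymizer with $\sup_{\mathcal{F}}R\le(1+o(1))p^2/(\theta n)$ satisfies
\[
\sup_{\mathcal{F}}L_\beta\ge(1-o(1))\,\ell_n(\theta).
\]
\end{theorem}

We next show that SA attains this bound. By \emph{noisy $\cP$-SA} we mean $\cP$-SA with $U_0$ replaced by $(U_0+\delta n^{-1/2}N)/\sqrt{1+\delta^2}$. Here $N$ has independent standard normal entries, $\delta\to0$, and $\delta^2p/\log\log n\to\infty$.

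\begin{theorem}\label{theo:normal}
Under Assumption \ref{assu:growth}, for every sequence of normal populations, $\cO$-SA satisfies
\[
R=(1+o(1))\frac{p^2}{\theta n}\quad\text{and}\quad L_\beta=(1+o(1))\,\ell_n(\theta),\qquad\theta=\frac{1}{1+\lambda}.
\]
The same holds for noisy $\cP$-SA, with $\theta=1/2$.
\end{theorem}

For $\cO$-SA the theorem needs no added noise and no condition on the eigenvalues of $\Sigma$. With $m=n$, the leak is asymptotically $p^2/\{4n(2-\beta)\}$. No anonymizer of 50\% efficiency has a smaller worst-case leak, and this holds for all $\beta$ at once. Varying $m$ traces out the whole curve \eqref{eq:frontier}.

Preserving second moments is not enough for optimality. Under $\mathcal{J}$-SA a record is copied exactly with probability $2^{-p}$, and this rare event makes the leak infinite for normal data. Correlated noise addition releases $y_i=x_i+e_i$, where $e_i$ is normal with $c$ times the sample covariance matrix. In standardized coordinates, $y_i/(1+c)$ predicts $x_i$ with mean squared error at most $pc/(1+c)$. For normal data the maximum entropy inequality then gives $L_0\ge(p/2)\log(1+1/c)-\log n$, even if the rows are shuffled. For fixed $c$ this exceeds \eqref{eq:frontier} by a factor of order at least $n/p$.

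\section{Disclosure risk}\label{sec:risk}

\subsection{Non-normal data}

Without any noise, the leak of $\cO$-SA can be infinite. For example, suppose a record is zero with probability $1/2$ and normal otherwise. With positive probability only one record is nonzero, and the release then reveals its direction exactly. A very small amount of noise removes such effects. We fix $a>0$ and $a'\ge a+1$, and let \emph{noisy $\cO$-SA} add independent $\cN(0,n^{-a'})$ variables to the entries of \eqref{eq:sa}.

\begin{assumption}\label{assu:scale}
The eigenvalues of $\Sigma$ lie in $[n^{-a},n^{a}]$.
\end{assumption}

Write $z=\Sigma^{-1/2}(x-\mu)$ for a standardized record.

\begin{assumption}\label{assu:regular}
The vector $z$ can be coupled with a vector $\tilde z$ such that $\E|z-\tilde z|^4=o(p^2)$ and $\mathrm{Var}\,\varphi(\tilde z)\le C_P\,\E|\nabla\varphi(\tilde z)|^2$ for all continuously differentiable $\varphi$, where $C_P=o(\min\{p,n/p\})$.
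\end{assumption}

Assumption \ref{assu:regular} holds for all log-concave populations, since isotropic log-concave laws have $C_P=O(\log p)$ \cite{klartag}. It also holds when $x$ is an invertible affine image of independent standardized components with uniformly bounded fourth moments, which may be discrete. To see this, clip each component to $[-K,K]$ and add Laplace noise of scale $1/K$. Then $\E|z-\tilde z|^4=O(p^2/K^4+p)$. Each new density is within a factor $e^{K^2}$ of a Laplace density, so bounded perturbation and tensorization give $C_P\le4K^{-2}e^{2K^2}$. It remains to let $K\to\infty$ slowly.

\begin{theorem}\label{theo:general}
Under Assumptions \ref{assu:growth} and \ref{assu:scale}, the following hold for noisy $\cO$-SA, with $\theta=1/(1+\lambda)$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{assu:regular}, $R=(1+o(1))p^2/(\theta n)$ and $L_\beta\le(1+o(1))\,\ell_n(\theta)$.
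\item[(b)] If $\E|z|^4\le(\kappa+o(1))p^2$ for a fixed $\kappa$, then $R\le(\kappa+\lambda+o(1))p^2/n$ and
\[
L_\beta\le(1+o(1))\frac{p^2}{4n(1-\beta)}\log\Big(1+\frac{(1-\beta)\kappa}{\lambda}\Big).
\]
\item[(c)] If $p^2/(n\log n)\to\infty$, then for $\kappa=1$ and $\beta=0$ some sequence of populations attains the leak bound in (b).
\end{enumerate}
\end{theorem}

By part (a) and Theorem \ref{theo:lower}, noisy $\cO$-SA is asymptotically minimax over every class that contains $\mathcal{F}$ and satisfies Assumptions \ref{assu:scale} and \ref{assu:regular} uniformly. For $m=n$ and the normal value $\kappa=1$, part (b) says that no population raises the leak above $2\log2\approx1.39$ times the optimum. Part (c) shows that this factor does occur, so Assumption \ref{assu:regular} cannot be replaced by a bound on the fourth moment.

\subsection{Membership inference}

Consider now the test itself. The intruder sees $Y$, the first $\lfloor\beta n\rfloor$ records and a target. The target is a fresh draw from the population under the null hypothesis and is $x_n$ under the alternative. If $p^2/n\to0$, Theorems \ref{theo:normal} and \ref{theo:general} show, in their respective settings, that every test is asymptotically powerless. At the critical scale we obtain the full power curve.

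\begin{theorem}\label{theo:power}
Let Assumption \ref{assu:growth} hold and let $p^2/n\to c\in(0,\infty)$. Consider either setting of Theorem \ref{theo:normal}, or noisy $\cO$-SA under Assumption \ref{assu:scale} when $x$ is an invertible affine image of independent standardized components with uniformly bounded sub-Gaussian norms. For each $\alpha\in(0,1)$, the power of the most powerful membership test of level $\alpha$ converges to
\[
\Phi\{\Phi^{-1}(\alpha)+\gamma\},\qquad\gamma:=\sqrt{\frac{c\,\theta}{2(1-\beta\theta)}},
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

For $m=n$ and $\beta=0$, the shift $\gamma$ is the limit of $p/(2\sqrt n)$. With $n=10^4$ and $\alpha=0.05$, the limiting formula gives powers $0.06$, $0.26$ and $0.91$ for $p=20$, $200$ and $600$. By Blackwell's comparison theorem, an anonymizer whose power curves lie below the normal curve with shift $\gamma'$ has $L_\beta\le\gamma'^2/2$. Theorem \ref{theo:lower} therefore rules out such a guarantee over $\mathcal{F}$ with $\gamma'<\gamma$ at the same efficiency.

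\section{Conclusion}\label{sec:conclusion}

In growing dimension, and for normal data, the efficiency loss found in \cite{pv} is the least at which any method can reach the leak of $\cO$-SA. With negligible noise the same holds far beyond normality. The quantity that governs disclosure is $p^2/n$, and the number of released rows is an optimal way to adjust it.

The results have limits. The leak is an average over the population, so it does not imply differential privacy or protect an extreme outlier. The case $\beta=1$ is excluded. Utility refers only to the covariance matrix, and $\cO$-SA discards non-normal structure. We have not treated $\cP$-SA without noise, and we have not examined the finite-sample accuracy of the limits. The trade-off for $p$ proportional to $n$ remains open.

\appendix
\section{Proofs of technical results}\label{sec:proofs}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The symmetric $p\times p$ matrices form a Euclidean space $\mathbb{S}$ of dimension $d=p(p+1)/2$, and $h$ denotes differential entropy with respect to its Lebesgue measure. The notation $A\approx B$ means $\E\|A-B\|^2=o(p^2)$.

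We standardize the records to $z_i$ and apply the same affine map to the released rows. This changes neither $R$ nor $L_\beta$. The anonymizer itself still operates in the original coordinates. Let $\Gamma$ be the covariance operator of $zz'$ on $\mathbb{S}$. Then $\tr\Gamma=\E|z|^4-p$, and $\Gamma=2I$ for normal data. For $b\in[0,1]$, let $F_b$ denote the first $\lfloor bn\rfloor$ records, and set
\[
\xi_b:=\frac1{\sqrt n}\sum_{i>\lfloor bn\rfloor}(z_iz_i'-I),\qquad\Gamma_b:=\mathrm{Cov}(\xi_b)=\Big(1-\frac{\lfloor bn\rfloor}{n}\Big)\Gamma,\qquad t:=\frac{\theta}{1-\beta\theta}.
\]
If the coordinates of $z$ are independent with bounded sub-Gaussian norms, then, uniformly in $b$,
\begin{align}\label{eq:standard}
\|\xi_b\|^2/p^2-(1-b)\to0\ \text{ in }L^2,\qquad\|\xi_b\|_{\rm op}=O_P(\sqrt p).
\end{align}
For the first claim, expand the square as a double sum over records. The diagonal part has variance $O(p^4/n)$ and the rest has variance $O(\tr\Gamma^2)=O(p^2)$. The second claim is the usual bound for sub-Gaussian sample covariance matrices \cite[Theorem 4.6.1]{hdp}.

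\begin{proof}[Proof of Theorem \ref{theo:lower}]
Put $\Delta=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I$ and $g=\E\langle\Delta,\xi_0\rangle/\sqrt n$.

\emph{Step 1.} Suppose that the population is normal, possibly drawn from a prior, and that
\begin{align}\label{eq:two}
\E\|\Delta\|^2\le(1+o(1))\frac{p^2}{\theta n},\qquad g\ge(1-o(1))\frac{p^2}{n}.
\end{align}
We show that the prior average of $L_\beta$ is at least $(1-o(1))\ell_n(\theta)$.

Let $J$ be an independent uniformly random set of $k=\lfloor\beta n\rfloor$ indices, and define
\[
B=\Delta-\frac1n\sum_{j\in J}(z_jz_j'-I),\qquad H=\frac1{n-k}\sum_{i\notin J}(z_iz_i'-I).
\]
Averaging over $J$ gives $\E\langle B,H\rangle=g$ and
\[
\E\|B\|^2=\E\|\Delta\|^2-\frac{2kg}{n}+\frac{kp(p+1)}{n^2}\le(1+o(1))\frac{p^2}{tn}.
\]
Let $\epsilon=(p/n)^{1/8}$, and obtain $B_0$ from $B$ by setting to zero the eigenvalues larger than $\epsilon$ in absolute value. The nuclear norm of $B-B_0$ is at most $\|B\|^2/\epsilon$, so
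\[
|\langle B-B_0,H\rangle|\le\epsilon\|B\|^2+\|B\|\,\|H\|\,\mathbb{I}(\|H\|_{\rm op}>\epsilon^2).
\]
By \eqref{eq:standard} and H\"older's inequality, the right side has mean $o(p^2/n)$.

For a given population, $B_0$ is a function of $Y$ and the records in $J$. Use $\cN_p(0,(I-tB_0)^{-1})$ as a trial conditional law for $z_i$. Nonnegativity of divergence gives
\[
I\big(x_i;Y\mid(x_j)_{j\in J}\big)\ge\tfrac12\E\{t\,z_i'B_0z_i+\log\det(I-tB_0)\}.
\]
Now use $\log(1-u)\ge-u-u^2/\{2(1-|u|)\}$ and average over $i$, $J$ and the prior. The resulting lower bound is
\[
\frac t2\E\langle B_0,H\rangle-\frac{t^2\,\E\|B\|^2}{4(1-t\epsilon)}\ge(1-o(1))\frac{tp^2}{4n}.
\]

\emph{Step 2.} We construct a prior on $\mathcal{F}$ satisfying \eqref{eq:two}. Replace $\hat\Sigma$ by $I$ whenever $\|\hat\Sigma\|>4\sqrt p$. This does not increase the loss on $\mathcal{F}$. Let $\Omega=\Sigma^{-1}$ be Wishart with $\nu=100p$ degrees of freedom and mean $I$. The population then falls outside $\mathcal{F}$ with probability exponentially small in $p$, hence smaller than every power of $1/n$. All moments of $\|\Delta\|$ and $\|\xi_0\|$ are polynomially bounded in $n$. Thus the first condition in \eqref{eq:two} holds for this prior, and conditioning on $\mathcal{F}$ changes both quantities in \eqref{eq:two} by $o(p^2/n)$. It suffices to bound $g$ for the unconditioned prior.

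Given $(X,Y)$, the matrix $\Omega$ is Wishart with $r=n+\nu$ degrees of freedom and scale $\Psi=(X'X+\nu I)^{-1}$. Its conditional moments are $\E\Omega=r\Psi$ and $\E(\Omega\Psi^{-1}\Omega)=r(r+p+1)\Psi$. Since $\sqrt n\,\xi_0+\nu(\Omega-I)=\Omega^{1/2}\Psi^{-1}\Omega^{1/2}-rI$, we get
\begin{align*}
ng+\nu\E\langle\Delta,\Omega-I\rangle&=\E\tr\{\hat\Sigma(\Omega\Psi^{-1}\Omega-r\Omega)\}-\E\tr(\Psi^{-1}\Omega)+rp\\
&=(p+1)\E\tr(\hat\Sigma\Omega)=(p+1)(p+\E\tr\Delta).
\end{align*}
We have $\E\|\Omega-I\|^2=p(p+1)/\nu$. By the Cauchy--Schwarz inequality, both $\nu\E\langle\Delta,\Omega-I\rangle$ and $(p+1)\E\tr\Delta$ are $O(p^{5/2}/\sqrt n)=o(p^2)$. Hence $ng=(1+o(1))p^2$. \qed
\end{proof}

We turn to the upper bounds, assuming from now on that $\E|z|^4=O(p^2)$. Let $S$ and $S_Y$ be the sample covariance matrices of the standardized data and release. Put $T=n^{-1/2}DV'\Sigma^{-1/2}$. Then $T'T=S$, so $T=OS^{1/2}$ for an orthogonal matrix $O$ determined by $X$. With $N$ a standard normal matrix, define the \emph{core} of the release by
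\[
Y_1:=\begin{cases}\sqrt m\,U_0T&\text{for $\cO$-SA},\\
(1+\delta^2)^{-1/2}(\sqrt n\,U_0+\delta N)T&\text{for noisy $\cP$-SA},\\
\sqrt m\,U_0T+\sigma N,\quad\sigma^2=n^{-a-a'}/2,&\text{for noisy $\cO$-SA}.\end{cases}
\]
In the first two cases the release is $Y_1+1_m\bar z'$. In the third, the standardized noise has row covariance between $2\sigma^2I$ and $I/n$, and $\sigma N$ is one independent summand of it. Set
\[
W:=Y_1'Y_1/m,\qquad\omega:=\sqrt n(W-I),\qquad\zeta:=\sqrt n\,O'(U_0'U_0-I)O.
\]
The matrix $U_0'U_0$ has unit diagonal. Given $X$, its entries above the diagonal are centered and uncorrelated, with variance $1/m$ for $\cO$-SA and $1/(n-1)$ for $\cP$-SA. Therefore, for a sequence $\lambda_n\to\lambda$,
\begin{align}\label{eq:zeta}
\E(\zeta\mid X)=0,\qquad\mathrm{Cov}(\zeta\mid X)\preceq2\lambda_nI,\qquad\E\|\zeta\|^2=\lambda_np(p-1).
\end{align}

\begin{lemma}\label{lem:linear}
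We have $\sqrt n(S-I)\approx\xi_0$ and $\omega\approx\xi_0+\zeta\approx\sqrt n(S_Y-I)$. In particular, $nR=\tr\Gamma+\lambda p^2+o(p^2)$.
\end{lemma}

\begin{proof}
The first claim follows from $S=I+\xi_0/\sqrt n-\bar z\bar z'$ and $\E|\bar z|^4=O(p^2/n^2)$. Next, $\sqrt n(T'U_0'U_0T-S)=S^{1/2}\zeta S^{1/2}$. If $s_j$ are the eigenvalues of $S$, then \eqref{eq:zeta} gives
\begin{align*}
\E(\|S^{1/2}\zeta S^{1/2}-\zeta\|^2\mid X)&\le2\lambda_n\sum_{j,l}(\sqrt{s_js_l}-1)^2\\
&=2\lambda_n\{(\tr S)^2-2(\tr S^{1/2})^2+p^2\}.
\end{align*}
Both traces are within $\sqrt p\,\|S-I\|$ of $p$, and $\E\|S-I\|^2=o(p)$. The last expression thus has mean $o(p^2)$.

Noise with row covariance at most $I/n$ changes the second moment matrix of the rows by $O(p^2/n^2)$ in mean square. In noisy $\cP$-SA, the noise adds to $U_0'U_0$ the matrix
\[
\{\delta n^{-1/2}(U_0'N+N'U_0)+\delta^2(N'N/n-U_0'U_0)\}/(1+\delta^2).
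\]
Given $X$, this is centered with covariance operator $O(\delta^2/n)$, so it changes $W$ by $O(\delta^2p^2/n)$ in mean square. Finally, the mean of the released rows differs from $\bar z$ by a vector with fourth moment $O(p^2/n^2)$. This holds because the entries of $U_0'1_m$ are independent and centered with bounded fourth moments. So centering is negligible as well. \qed
\end{proof}

\begin{lemma}\label{lem:wishart}
Let $w_C$ be the density of the average of $yy'$ over $\nu\ge4p$ independent vectors $y\sim\cN_p(0,C)$, and let $\tau\in(0,1]$. Then
\begin{align}\label{eq:renyi}
\log\int w_I^{1+\tau}\le-\frac{\tau d}{2}\log\frac{4\pi e}{\nu}+O(\tau^2p^2+p^3/\nu).
\end{align}
Moreover, any law $P$ on $\mathbb{S}$ with $\KL(P\,\|\,w_C)=K<\infty$ satisfies
\[
h(P)\ge\frac d2\log\frac{4\pi e}{\nu}+\frac{p+1}{2}\log\det C-O\Big(\tau p^2+\frac{K+p^3/\nu}{\tau}\Big).
\]
The implied constants are absolute.
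\end{lemma}

\begin{proof}
Let $Z(u,v)=\int_{A\succ0}(\det A)^ue^{-v\tr A}\,dA$. The multivariate gamma integral gives
\[
Z(u,v)=(2\pi)^{p(p-1)/4}\,v^{-p\{u+(p+1)/2\}}\prod_{j=1}^p\mathsf{\Gamma}\Big(u+\frac{p+2-j}{2}\Big),
\]
where $\mathsf{\Gamma}$ is the gamma function. For $|r|\le v/2$, Stirling's formula reads
\[
\log\mathsf{\Gamma}(v+r)=(v+r-\tfrac12)\log v-v+\tfrac12\log2\pi+O((1+r^2)/v).
\]
Hence $\log Z(u,v)=-pv+(d/2)\log(2\pi/v)+O(p^3/v)$, both at $(u,v)=((\nu-p-1)/2,\nu/2)$ and at $1+\tau$ times this point. The integral in \eqref{eq:renyi} equals $Z((1+\tau)u,(1+\tau)v)/Z(u,v)^{1+\tau}$, which proves \eqref{eq:renyi}.

For $C=I$, combine $h(P)=-K-\E_P\log w_I$ with the variational inequality $\tau\E_P\log w_I\le K+\log\int w_I^{1+\tau}$. The general case follows because $A\mapsto C^{1/2}AC^{1/2}$ has Jacobian $(\det C)^{(p+1)/2}$. \qed
\end{proof}

The next lemma bounds the information about a positive fraction of the records. At that scale, errors of $o(p^2)$ nats are harmless.

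\begin{lemma}\label{lem:block}
Fix $b\in(\beta,1]$. Let $F$ and $\Theta$ be built from $X$ and from randomness independent of the anonymizer's, such that $\Theta$ determines $F$ and $F$ determines $F_b$. Assume the following.
\begin{enumerate}
\item[(A)] $\Theta$ determines a matrix $C\succ0$ such that $\E\log\det C\ge-o(p)$ and
\[
\E\,\KL\big(P_{Y_1\mid\Theta}\,\|\,\cN_p(0,C)^{\otimes m}\big)=o(p^2).
\]
\item[(B)] $\Theta$ determines $G\in\mathbb{S}$ such that $\Gamma_b^{1/2}G\approx\xi_b$ and $h(G\mid F)\ge(d/2)\log(2\pi e)-o(p^2)$. Moreover, $G\approx G_0$ for some centered $G_0$ with identity covariance.
\end{enumerate}
Then
\begin{align}\label{eq:block}
I(F;Y_1\mid F_\beta)\le\tfrac12\log\det(\Gamma_\beta+2\lambda I)-\tfrac12\log\det(\Gamma_b+2\lambda I)+o(p^2).
\end{align}
\end{lemma}

\begin{proof}
The core is equivalent to the pair formed by $W$ and $Q=Y_1(Y_1'Y_1)^{-1/2}$. Under the normal law in (A), $Q$ is uniform and independent of $W\sim w_C$, with $\nu=m$. By the chain rule, both $\E\,\KL(P_{W\mid\Theta}\|w_C)$ and $\E\,\KL(P_{Q\mid W,\Theta}\|\text{uniform})$ are $o(p^2)$. The latter bounds $I(F;Q\mid W,F_\beta)$, so
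\[
I(F;Y_1\mid F_\beta)\le h(\omega\mid F_\beta)-h(\omega\mid F)+o(p^2).
\]
The matrix $\xi_0-\xi_\beta$ is determined by $F_\beta$, and $\omega-(\xi_0-\xi_\beta)\approx\xi_\beta+\zeta$. After multiplication by $(\Gamma_\beta+2\lambda I)^{-1/2}$, this has mean square at most $d+o(p^2)$, by \eqref{eq:zeta}. The maximum entropy inequality gives
\[
h(\omega\mid F_\beta)\le\tfrac12\log\det\{2\pi e(\Gamma_\beta+2\lambda I)\}+o(p^2).
\]

In the other direction, $h(\omega\mid F)\ge h(\omega\mid\Theta)+I(G;\omega\mid F)$. Lemma \ref{lem:wishart}, with $\tau\to0$ slowly, gives $h(\omega\mid\Theta)\ge(d/2)\log(4\pi e\lambda)-o(p^2)$. To bound the information term, put
\[
\Lambda=2\lambda(\Gamma_b+2\lambda I)^{-1},\qquad M=\Gamma_b^{1/2}(\Gamma_b+2\lambda I)^{-1},\qquad\tilde\omega=\omega-(\xi_0-\xi_b).
\]
Then $\tilde\omega\approx\Gamma_b^{1/2}G+\zeta$, and $(\Lambda^{-1/2}M)^2=(I-\Lambda)/(2\lambda)$ is bounded. Consequently,
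\[
\Lambda^{-1/2}(G-M\tilde\omega)\approx\Lambda^{1/2}G-\Lambda^{-1/2}M\zeta .
\]
Since $\E(\zeta\mid X,\Theta)=0$, the mean square of this vector is at most $\tr\Lambda+\tr(I-\Lambda)+o(p^2)=d+o(p^2)$. Thus
\[
h(G\mid\omega,F)\le h(G-M\tilde\omega)\le\tfrac12\log\det(2\pi e\Lambda)+o(p^2),
\]
and (B) yields $I(G;\omega\mid F)\ge-\frac12\log\det\Lambda-o(p^2)$. Adding the two bounds gives $h(\omega\mid F)\ge\frac12\log\det\{2\pi e(\Gamma_b+2\lambda I)\}-o(p^2)$. \qed
\end{proof}

We record how \eqref{eq:block} will be used. The records are independent and SA treats them symmetrically, so
\begin{align}\label{eq:super}
(\lfloor bn\rfloor-\lfloor\beta n\rfloor)\,L_\beta\le I(F_b;Y\mid F_\beta).
\end{align}
Suppose that $\tr\Gamma=(2+o(1))d$ and that $I(F_b;Y\mid F_\beta)$ obeys the bound in \eqref{eq:block} for each fixed $b\in(\beta,1)$. Concavity of the logarithm, followed by Jensen's inequality over the eigenvalues of $\Gamma$, gives
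\begin{align}\label{eq:finish}
L_\beta\le\frac{\tr\{\Gamma(\Gamma_b+2\lambda I)^{-1}\}+o(p^2)}{2n}\le\frac{(1+o(1))\,p^2}{4n(1+\lambda-b)}.
\end{align}
As $t=1/(1+\lambda-\beta)$, letting $b\downarrow\beta$ yields $L_\beta\le(1+o(1))\ell_n(\theta)$.

\begin{proof}[Proof of Theorem \ref{theo:normal}]
Lemma \ref{lem:linear} gives the risk and also \eqref{eq:two}. Step 1 of the proof of Theorem \ref{theo:lower} then gives the lower bound on $L_\beta$.

For the upper bound, fix $b\in(\beta,1)$ and take $F=(F_b,\bar z)$. By normality, $I(F_b;\bar z\mid F_\beta)=O(p)$, and so
\[
I(F_b;Y\mid F_\beta)\le I(F;Y_1\mid F_\beta)+O(p).
\]
By \eqref{eq:finish}, it remains to verify (A) and (B).

Let $A_*$ be the scatter matrix of the last $n-\lfloor bn\rfloor$ standardized records about their own mean. It is Wishart with $\nu=n-\lfloor bn\rfloor-1$ degrees of freedom and independent of $F$, and $nS-A_*$ is a function of $F$. The matrix $G_0=(A_*-\nu I)/\sqrt{2\nu}$ is centered with identity covariance, and $\Gamma_b^{1/2}G_0\approx\xi_b$. Lemma \ref{lem:wishart} with $K=0$ gives
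\begin{align}\label{eq:g0}
h(G_0\mid F)\ge\tfrac d2\log(2\pi e)-o(p^2).
\end{align}
Also, $\E\log\det S=-O(p^2/n)$ by the Bartlett decomposition.

\emph{The case of $\cO$-SA.} The law of $Y_1$ given $S$ is singular, so we condition on a copy of $S$ with perturbed eigenvalues. Take i.i.d.\ $\chi_m$ variables $\rho_1,\dots,\rho_p$, independent of everything else, and condition them on the event
\[
\sqrt m-1\le\rho_1\le\dots\le\rho_p\le\sqrt m .
\]
This event has probability $e^{-O(p\log p)}$. Put $r_j=m/\rho_j^2$, and define
\[
T^\sharp=\mathrm{diag}(r)^{1/2}T,\quad C=(T^\sharp)'T^\sharp,\quad\Theta=(F,C),\quad G=G_0+\frac{n(C-S)}{\sqrt{2\nu}}.
\]
Given $F$, the matrices $G$ and $C$ determine each other. Since $S\preceq C\preceq(1+O(m^{-1/2}))S$, we have $G\approx G_0$ and $\E\log\det C\ge-o(p)$.

In the original coordinates, the map $S\mapsto C$ keeps the eigenvectors and multiplies the eigenvalues $l_1>\dots>l_p$ by $r_1\ge\dots\ge r_p\ge1$. It is therefore injective. By the volume formula for the spectral decomposition, its Jacobian is
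\[
\prod_jr_j\prod_{j<k}\frac{r_jl_j-r_kl_k}{l_j-l_k}\ge1 .
\]
Standardization conjugates the map by a linear transformation and does not change this Jacobian. Hence $h(G\mid F)\ge h(G\mid F,\rho)\ge h(G_0\mid F)$, and (B) follows from \eqref{eq:g0}. Since $G\approx G_0$, maximum entropy also gives $h(G\mid F)\le(d/2)\log(2\pi e)+o(p^2)$. It follows that
\[
I(\rho;\Theta)=h(G\mid F)-h(G\mid F,\rho)=o(p^2).
\]
Now $Y_1=U_0\,\mathrm{diag}(\rho)\,T^\sharp$. The matrix $C$ determines $T^\sharp$ up to the signs of its rows, and these signs do not affect the law of $Y_1$. If $\rho$ had law $\chi_m^{\otimes p}$ given $\Theta$, then $Y_1$ would have law $\cN_p(0,C)^{\otimes m}$. By data processing, the expected divergence in (A) is at most
\[
\E\,\KL(P_{\rho\mid\Theta}\,\|\,\chi_m^{\otimes p})=I(\rho;\Theta)+O(p\log p)=o(p^2).
\]

\emph{The case of noisy $\cP$-SA.} Take $\Theta=X$, $C=S$ and $G=G_0$. Only the divergence in (A) needs attention. For normal data, each column $u$ of $U$ is uniform on the unit sphere of $1_n^\perp$. So $\sqrt n\,u$ is within $O(1)$ in mean square of a standard normal vector. The empirical law of $n$ standard normal variables has expected squared Wasserstein distance $O(\log\log n/n)$ from $\cN(0,1)$ \cite[Section 6]{bl}. Since sorting is a contraction, the sorted versions of $\sqrt n\,u$ and of an independent standard normal vector differ by $O(\log\log n)$ in mean square.

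Apply one uniform permutation to both sorted vectors, and do this independently for each column. We obtain a standard normal matrix $N_0$, independent of $X$, with
\begin{align}\label{eq:couple}
\E\|\sqrt m\,U_0-N_0\|^2=O(p\log\log n).
\end{align}
By convexity, the expected divergence between the laws of $\sqrt n\,U_0+\delta N$ and $N_0+\delta N$ given $X$ is at most \eqref{eq:couple} divided by $2\delta^2$. This is $o(p^2)$, and (A) follows. \qed
\end{proof}

For non-normal data, (B) comes from a central limit theorem in the quadratic Wasserstein distance $\mathcal{W}_2$. The proof uses Stein kernels as in \cite{lnp,cfp}. They were applied to Wishart-type matrices in \cite{mikulincer}.

\begin{lemma}\label{lem:clt}
Under Assumption \ref{assu:regular}, $\E|z|^4=(1+o(1))p^2$ and $\mathcal{W}_2(\xi_b,\cN(0,\Gamma_b))=o(p)$.
\end{lemma}

\begin{proof}
We have $\E|\tilde z|^2=p+o(p)$ and $\mathrm{Var}|\tilde z|^2\le4C_P\E|\tilde z|^2=o(p^2)$. This proves the first claim. Choose a smooth 1-Lipschitz map $\pi$ that is the identity on the ball of radius $2\sqrt p$ and satisfies $|\pi|\le3\sqrt p$. Then $\E|z-\pi(\tilde z)|^4=o(p^2)$. Let $f(\tilde z)$ be $\pi(\tilde z)\pi(\tilde z)'$ minus its mean, so that $f(\tilde z)\approx zz'-I$. Replacing $zz'-I$ by $f(\tilde z)$ moves $\xi_b$ by $o(p)$ in $\mathcal{W}_2$. It also moves the corresponding normal law by $o(p)$, as a jointly normal pair with the same joint covariance shows. We may thus consider $\xi=n^{-1/2}\sum_{i>\lfloor bn\rfloor}f(\tilde z_i)$.

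Let $f_j$ be the coordinates of $f$ in an orthonormal basis of $\mathbb{S}$. By the Poincar\'e inequality and the Riesz representation theorem, there are vector fields $v_j$ with
\[
\E(f_j\varphi)=\E(v_j'\nabla\varphi),\qquad\E|v_j|^2\le C_P\E f_j^2,
\]
for all smooth $\varphi$ with bounded gradient. Put $K_{jl}=v_j'\nabla f_l$. As $f$ is $6\sqrt p$-Lipschitz, $\E\|K\|^2=O(C_Pp^3)$. The operator $\bar K=n^{-1}\sum_{i>\lfloor bn\rfloor}K(\tilde z_i)$ satisfies $\E\{\xi\psi(\xi)\}=\E\{\bar K\nabla\psi(\xi)\}$ for smooth $\psi$ with bounded gradient. In particular $\E\bar K=\mathrm{Cov}(\xi)$, and
\[
s^2:=\E\|\bar K-\E\bar K\|^2=O(C_Pp^3/n)=o(p^2).
\]
Add an independent $\cN(0,\eta^2I)$ vector to $\xi$ and add $\eta^2I$ to $\bar K$, keeping the notation. The identity persists, and now $\Lambda=\mathrm{Cov}(\xi)\succeq\eta^2I$. Take an independent $Z\sim\cN(0,\Lambda)$ and put $\xi(u)=\xi\cos u+Z\sin u$. The identity and normal integration by parts give
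\begin{align*}
\E\{\dot\xi(u)\psi(\xi(u))\}&=\sin u\cos u\;\E\{(\Lambda-\bar K)\nabla\psi(\xi(u))\}\\
&=\cos u\;\E\{(\Lambda-\bar K)\Lambda^{-1}Z\,\psi(\xi(u))\}.
\end{align*}
So the velocity field $\E\{\dot\xi(u)\mid\xi(u)\}$ has $L^2$ norm at most $(s/\eta)\cos u$. The distance $\mathcal{W}_2$ between the endpoints of a solution of the continuity equation is at most the integral of this norm \cite[Theorem 8.3.1]{ags}. Integrating over $[0,\pi/2]$ and removing the added noise bounds the required distance by $s/\eta+2\eta\sqrt d$. This is $o(p)$ when $\eta\to0$ slowly. \qed
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:general}]
\emph{Parts (a) and (b).} The risks follow from Lemmas \ref{lem:linear} and \ref{lem:clt}. Split the standardized noise into $\sigma N$, an independent copy $\sigma N_1$ and an independent remainder. Let $\hat z=\bar z+\sigma N_1'1_m/m$. The release is a function of $Y_1$, $\hat z$ and independent noise, and
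\[
I(F_b;\hat z\mid Y_1,F_\beta)\le h(\hat z)-h(\hat z\mid X,Y_1)\le\frac p2\log\Big(1+\frac{m}{n\sigma^2}\Big)=o(p^2).
\]
It therefore suffices to apply Lemma \ref{lem:block} with $F=F_b$. We take $\Theta=(X,G)$, with $G$ specified below, and $C=S+\sigma^2I$.

We first verify (A). Separating the eigenvalues of $S$ at $1/2$ gives
\[
\log\det C\ge-2\sqrt p\,\|S-I\|-4\log(\sigma^{-2})\|S-I\|^2,
\]
whose mean is $-o(p)$ by Assumption \ref{assu:growth}. Let $\eta^2=\sigma^2/(1+\tr S)$, so that $\eta^2S\preceq\sigma^2I$. Given $X$, the core has the law of $(\sqrt m\,U_0+\eta N)T$ plus independent normal noise with row covariance $\sigma^2I-\eta^2S$. Replacing $\sqrt m\,U_0$ by a standard normal matrix gives the reference law in (A). So the divergence is at most $p$ times that between $\sqrt m\,u+\eta g$ and $\rho u+\eta g$. Here $u$ is uniform on the sphere, $g$ is standard normal and $\rho\sim\chi_m$, all independent.

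Adjoin to the first vector an independent copy of $\rho$ conditioned on $|\rho-\sqrt m|\le\eta$, and compare the joint laws with $(\rho,u)$. The chain rule bounds the divergence by
\[
\tfrac12-\log\Pr(|\rho-\sqrt m|\le\eta)=O(1+\log(1/\eta)).
\]
The expected divergence in (A) is thus $O(p\log n)=o(p^2)$.

For part (a), Lemma \ref{lem:clt} lets us generate a standard normal $G$ from $\xi_b$ and independent randomness so that $\Gamma_b^{1/2}G\approx\xi_b$. This $G$ is independent of $F_b$, so (B) holds and \eqref{eq:finish} applies.

For part (b), take $b=1$ and an independent standard normal $G$. Then (B) is trivial, because $\xi_1=0$ and $\Gamma_1=0$. By \eqref{eq:block}, \eqref{eq:super} and Jensen's inequality,
\[
(n-\lfloor\beta n\rfloor)L_\beta\le\frac d2\log\Big(1+\frac{\tr\Gamma_\beta}{2\lambda d}\Big)+o(p^2),
\]
which is the claim.

\emph{Part (c).} We use random coding with a common codebook, as in \cite{polyanskiy}. Fix $\epsilon\in(0,1)$. Let the population be uniform on
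\[
M=\Big\lceil\exp\Big\{(1-\epsilon)\frac{p^2}{4n}\log(1+1/\lambda)\Big\}\Big\rceil
\]
independent standard normal points. The number $M$ exceeds every power of $n$. With probability tending to one, the population therefore satisfies Assumption \ref{assu:scale} and the moment condition with $\kappa=1$, and the $n$ records are distinct points. Given distinctness, the records form a standard normal sample, and the other points are standard normal and independent of $(X,Y)$. We work under this law, in the original coordinates, and put $\omega_Y=\sqrt n(S_Y-I)$.

For a set $K$ of $sn$ points, let $\xi(K)=n^{-1/2}\sum_{z\in K}(zz'-I)$. Let $q_s$ be its density when the points are independent and standard normal. For a small fixed $\eta>0$, call $K$ \emph{typical} if
\[
\big|\|\xi(K)\|^2-sp^2\big|\le\eta p^2\quad\text{and}\quad q_s(\xi(K))\le(4\pi es)^{-d/2}e^{\eta p^2}.
\]
With probability tending to one, all subsets of the sample with $s\ge\epsilon$ are typical. Indeed, by \eqref{eq:renyi} and Markov's inequality, the second condition fails for a given subset with probability at most $e^{-c_0p^2}$, for some $c_0>0$. For the first condition, restrict to the likely event $\|X\|_{\rm op}\le2\sqrt n$, which gives the same bound for all row submatrices. On matrices obeying this bound, $\|\xi(K)\|$ is 4-Lipschitz. Gaussian concentration for a Lipschitz extension, whose median is given by \eqref{eq:standard}, again yields a failure probability $e^{-c_0p^2}$. There are only $2^n=e^{o(p^2)}$ subsets.

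The entries of $U_0'U_0$ above the diagonal are pairwise independent, so $\|\zeta\|^2=(\lambda+o_P(1))p^2$. By \eqref{eq:zeta}, the projection of $\zeta$ on the span of the $n$ matrices $x_ix_i'-I$ has mean square $O(n)=o(p^2)$. Lemma \ref{lem:linear} now shows that, with probability tending to one, $\|\omega_Y-\xi_0\|^2\le(\lambda+\eta)p^2$ and
\begin{align}\label{eq:far}
\|\omega_Y-\xi(J)\|^2\ge(\lambda+s-2\eta)p^2
\end{align}
for every subset $J$ of the sample with $(1-s)n$ elements and $s\ge\epsilon$.

Let the intruder output a set $\hat K$ of $n$ population points such that $\|\omega_Y-\xi(\hat K)\|^2\le(\lambda+\eta)p^2$ and all its subsets of size at least $\epsilon n$ are typical. The sample itself qualifies with probability tending to one. Suppose that $J\cup K$ qualifies, where $J$ lies in the sample and $K$ consists of $sn\ge\epsilon n$ other points. Put $v=\omega_Y-\xi(J)$ and $r=s/(s+\lambda)$. By \eqref{eq:far},
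\begin{align*}
\|\xi(K)-rv\|^2&=(1-r)\|\xi(K)\|^2+r\|v-\xi(K)\|^2-r(1-r)\|v\|^2\\
&\le\Big(\frac{s\lambda}{s+\lambda}+2\eta\Big)p^2 .
\end{align*}
A ball of radius $\varrho$ in $\mathbb{S}$ has volume at most $(2\pi e\varrho^2/d)^{d/2}$. For fixed index sets, $\xi(K)$ is independent of $v$. So the probability that $K$ is typical and $\xi(K)$ lies in this ball is at most
\[
\{\lambda/(s+\lambda)+2\eta/\epsilon\}^{d/2}e^{\eta p^2}.
\]
Since $s\log(1+1/\lambda)\le\log(1+s/\lambda)$, the number of pairs $(J,K)$ is at most
\[
2^nM^{sn}\le(1+s/\lambda)^{(1-\epsilon)d/2}e^{o(p^2)}.
\]
For $\eta$ small enough, the union bound over all $s\ge\epsilon$ tends to zero.

We can therefore fix populations satisfying the hypotheses for which $\Pr(x_1\in\hat K)\ge1-\epsilon-o(1)$. Fano's inequality for lists gives
\[
L_0\ge(1-\epsilon-o(1))\log(M/n)-\log2 .
\]
As $\log n=o(\log M)$, letting $\epsilon\to0$ slowly proves (c). \qed
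\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:power}]
Rotate the standardized coordinates so that they are independent. Let $P$ and $Q$ be the laws of the intruder's observation under the alternative and the null hypothesis. We have $\gamma^2=tc/2$, and Theorems \ref{theo:normal} and \ref{theo:general}(a) give
\begin{align}\label{eq:kl}
\KL(P\,\|\,Q)=L_\beta\le\gamma^2/2+o(1).
\end{align}
The matrix $B=S_Y-I-(\xi_0-\xi_\beta)/\sqrt n$ is a function of $(Y,F_\beta)$. By Lemma \ref{lem:linear}, $B-(\xi_\beta+\zeta)/\sqrt n\to0$ in mean square.

The coupling \eqref{eq:couple} also exists for $\cO$-SA, by normalizing the columns of $N_0$. It gives $\|U_0'U_0-N_0'N_0/m\|\to0$ in probability. Apply \eqref{eq:standard} to the data and to $N_0$. By \eqref{eq:zeta}, $\langle\xi_\beta,\zeta\rangle/n\to0$ in mean square. The diagonal of $\xi_\beta+\zeta$ has mean square $O(p)$, since its covariance operator is bounded. Hence there is a sequence $\epsilon_n\to0$ for which the event
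\[
\mathcal{E}=\big\{\|B\|_{\rm op}\le\epsilon_n,\ \ \|\mathrm{diag}\,B\|\le\epsilon_n,\ \ \big|\|B\|^2-c/t\big|\le\epsilon_n\big\}
\]
has probability tending to one. Put $A=tB\,\mathbb{I}(\mathcal{E})$ and $Z=(z'Az-\tr A)/2$, where $z$ is the standardized target.

Under $P$, symmetry among the unknown records gives
\[
\E_PZ=\frac{\sqrt n\,\E\langle A,\xi_\beta\rangle}{2(n-\lfloor\beta n\rfloor)}=\frac{t\,\E\|\xi_\beta\|^2}{2(n-\lfloor\beta n\rfloor)}+o(1)\to\gamma^2 .
\]
The complement of $\mathcal{E}$ is negligible here, by H\"older's inequality and \eqref{eq:standard}.

Under $Q$, the target is independent of $A$. Quadratic forms in independent standardized variables with bounded fourth moments are asymptotically normal when their matrices have zero diagonal and vanishing ratio of operator norm to Frobenius norm \cite{dejong}. Since the diagonal of $A$ is negligible and $\|A\|^2/2\to\gamma^2$ in probability, $Z$ converges in law to $\cN(0,\gamma^2)$. The Hanson--Wright inequality \cite{rv} gives $\E(e^{2Z}\mid A)\le e^{O(\|A\|^2)}$ once $\|A\|_{\rm op}$ is small enough. Thus $e^Z$ is uniformly integrable and $\E_Qe^Z\to e^{\gamma^2/2}$.

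Define $\tilde P$ by $d\tilde P/dQ=e^Z/\E_Qe^Z$. By \eqref{eq:kl},
\[
\KL(P\,\|\,\tilde P)=\KL(P\,\|\,Q)-\E_PZ+\log\E_Qe^Z\le o(1).
\]
Pinsker's inequality shows that the powers under $P$ and $\tilde P$ differ by $o(1)$, uniformly over all tests. Against $\tilde P$, the most powerful test rejects for large $Z$. Under $\tilde P$, the statistic $Z$ converges in law to $\cN(\gamma^2,\gamma^2)$. The limiting power is therefore $\Phi\{\Phi^{-1}(\alpha)+\gamma\}$. \qed
\end{proof}

\end{document}
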